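# A SHORT PROOF OF THE REGULARITY MODULUS FORMULA FOR LINEAR SEMI-INFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the formula of Cánovas, Dontchev, López and Parra for the modulus of metric regularity of a linear system in $\mathbb R^n$. The system has finitely many equations and a continuous family of inequalities indexed by a compact Hausdorff space, and its right-hand side is measured in the supremum norm. A solution near a given point is built by taking one step for each sign pattern of the equations and forming a convex combination of the results. Only compactness of the index set and finite-dimensional separation are needed. The associated theorem of Eckart-Young type follows from the formula alone.

**Key Words.** Metric regularity, semi-infinite systems, error bounds, radius theorem.

**AMS Subject Classification.** 90C34, 49J53, 15A39.

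## 1 Introduction

This note concerns the sharp local error bound for a linear semi-infinite system. We reprove, without additional assumptions, the modulus formula and the radius theorem of Cánovas, Dontchev, López and Parra [1, Theorem 2.4, Corollary 2.5 and Theorem 3.1].

A set-valued mapping $F$ between normed spaces is *metrically regular at $\bar x$ for* $\bar y\in F(\bar x)$ when some $\kappa>0$ satisfies

$$
d(x,F^{-1}(y))\le \kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ in a neighborhood of }(\bar x,\bar y). \tag{1.1}
$$

We write $\operatorname{reg}F(\bar x\,|\,\bar y)$ for the infimum of these $\kappa$. Throughout, $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

The systems in question are

$$
a(t)^{\mathsf T}x\ge b(t),\quad t\in T,\qquad\qquad p(s)^{\mathsf T}x=q(s),\quad s\in S. \tag{1.2}
$$

Here $T$ is a compact Hausdorff space, $S$ is a finite set, and one of the two may be empty. The continuous function $a:T\to\mathbb R^n$ and the vectors $p(s)\in\mathbb R^n$ are fixed. The pair $(b,q)$ ranges over $Y:=\mathcal C(T,\mathbb R)\times\mathbb R^S$, normed by $\max\{\|b\|_\infty,\|q\|_\infty\}$. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We study the mapping

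$$
\mathbf F(x):=\{(b,q)\in Y\mid x\text{ solves (1.2)}\}. \tag{1.3}
$$

The computation of $\operatorname{reg}\mathbf F$ in [1] starts from a list of characterizations of regularity, based on the Robinson-Ursescu theorem and on theorems of the alternative. It then proves that certain cones are closed and obtains a distance formula from the semi-infinite Farkas lemma. Two sequential arguments, one of them using Urysohn's lemma, finish the proof. The radius theorem in [1] relies in addition on the general estimate of Dontchev, Lewis and Rockafellar [4].

Later work reaches formulas of this type in wider settings. Inequality systems in Banach spaces are treated in [2] and [3] by means of coderivatives, an extended Farkas lemma and an Ascoli-type distance formula. Ioffe and Sekiguchi [6] give regularity estimates for general mappings with convex graph. Ioffe [5] and Mordukhovich and Nghia [8] treat convex systems that also contain equations, through perfect regularity and DC programming, respectively. We do not aim at the generality of these papers. Our point is that (1.2) can be handled directly from (1.1), with no regularity criterion, no distance formula and no use of the dual of $Y$.

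The ingredients have the following origins. Restoring feasibility along a direction that strictly improves the active inequalities is a classical device, cf. Mangasarian and Fromovitz [7] and Robinson [9]. The lemma that takes care of the equations is due to Rohn [10], [11]. That constant perturbations are the worst ones for inequality systems is observed in [3] and [5]. The rank-one perturbation in Section 3 is the one used in [1]. What we contribute is the combination of one correction direction per sign pattern with Rohn's lemma, which gives regularity and the exact constant at the same time.

Section 2 proves the modulus formula, and Section 3 deduces the radius theorem from it.

## 2 The modulus of metric regularity

Fix $(\bar x,(b,q))\in\operatorname{gph}\mathbf F$. As in [1], let $E(b,q)$ be the set of all vectors

$$
\binom uv=\sum_{t\in T}\lambda(t)\binom{a(t)}{b(t)}+\sum_{s\in S}\mu(s)\binom{p(s)}{q(s)},
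$$

where $\lambda\ge0$ has finite support, $\mu\in\mathbb R^S$ and $\sum_t\lambda(t)+\sum_s|\mu(s)|=1$. Put

$$
\rho:=\inf\left\{\|u\|_*\ \middle|\ \binom{u}{u^{\mathsf T}\bar x}\in E(b,q)\right\}.
$$

We first sort these vectors by the signs of $\mu$. Let $T(\bar x):=\{t\in T\mid a(t)^{\mathsf T}\bar x=b(t)\}$ be the set of active indices. Let $\Sigma:=\{-1,1\}^S$, a singleton when $S=\emptyset$, and define

$$
G_\sigma:=\{a(t)\mid t\in T(\bar x)\}\cup\{\sigma(s)p(s)\mid s\in S\},\qquad\sigma\in\Sigma .
$$

Each element of $E(b,q)$ satisfies

$$
u^{\mathsf T}\bar x-v=\sum_{t\in T}\lambda(t)\big(a(t)^{\mathsf T}\bar x-b(t)\big)\ge0, \tag{2.1}
$$

with equality exactly when $\lambda$ is supported in $T(\bar x)$. Writing $\mu(s)=|\mu(s)|\sigma(s)$, and denoting the convex hull by $\operatorname{co}$, we get

$$
\rho=\inf\{\|u\|_*\mid u\in\operatorname{co}G_\sigma,\ \sigma\in\Sigma\}. \tag{2.2}
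$$

**Lemma 2.1** (Rohn)**.** *Let $q'\in\mathbb R^S$, and suppose that for each $\sigma\in\Sigma$ a point $z_\sigma\in\mathbb R^n$ satisfies*

$$
\sigma(s)\big(p(s)^{\mathsf T}z_\sigma-q'(s)\big)\ge0\quad\text{for all }s\in S.
$$

*Then some $z\in\operatorname{co}\{z_\sigma\mid\sigma\in\Sigma\}$ satisfies $p(s)^{\mathsf T}z=q'(s)$ for all $s\in S$.*

**Proof.** Let $e_\sigma:=(p(s)^{\mathsf T}z_\sigma-q'(s))_{s\in S}$. The claim is that the polytope $\operatorname{co}\{e_\sigma\mid\sigma\in\Sigma\}$ contains the origin. If it does not, separation gives $\mu\in\mathbb R^S$ with $\mu^{\mathsf T}e_\sigma<0$ for all $\sigma$. But $\mu^{\mathsf T}e_\sigma\ge0$ when $\sigma$ is chosen so that $\mu(s)=|\mu(s)|\sigma(s)$ for all $s$. □

In the next statement, $F_{\binom uv}(x):=u^{\mathsf T}x-v-\mathbb R_+$ is the mapping attached to the single inequality $u^{\mathsf T}x\ge v$.

**Theorem 2.2** (Cánovas-Dontchev-López-Parra)**.** *For the mapping (1.3) and every $(\bar x,(b,q))\in\operatorname{gph}\mathbf F$,*

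$$
\operatorname{reg}\mathbf F(\bar x\,|\,(b,q))=\frac1\rho \tag{2.3}
$$

*and*

$$
\operatorname{reg}\mathbf F(\bar x\,|\,(b,q))=\sup_{\binom uv\in E(b,q)}\operatorname{reg}F_{\binom uv}(\bar x\,|\,0). \tag{2.4}
$$

**Proof.** *The inequality $\ge$ in (2.3).* Let (1.1) hold for $\mathbf F$ at $(\bar x,(b,q))$ with constant $\kappa$, and let $u\in\operatorname{co}G_\sigma$. For $r>0$ put $y_r:=(b+r,\,q+r\sigma)$. Then $d(y_r,\mathbf F(\bar x))\le r$, so for small $r$ the set $\mathbf F^{-1}(y_r)$ is nonempty and its distance from $\bar x$ is at most $\kappa r$. Every $z$ in this set satisfies $w^{\mathsf T}(z-\bar x)\ge r$ for all $w\in G_\sigma$, and hence

$$
r\le u^{\mathsf T}(z-\bar x)\le\|u\|_*\|z-\bar x\|.
$$

Taking the infimum over $z$ gives $1\le\kappa\|u\|_*$. By (2.2), $\kappa\ge1/\rho$.

*The inequality $\le$ in (2.3).* We may assume $\rho>0$. We fix $\kappa>1/\rho$ and verify (1.1) in two steps.

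*Step 1. Choice of directions.* Take $c$ with $1/\kappa<c<\rho$. By (2.2), $\operatorname{co}G_\sigma$ does not meet the ball $\{w\mid\|w\|_*\le c\}$. Separating these two convex sets and rescaling, we obtain $h_\sigma\in\mathbb R^n$ with $\|h_\sigma\|=\kappa$ and

$$
u^{\mathsf T}h_\sigma\ \ge\ \max_{\|w\|_*\le c}w^{\mathsf T}h_\sigma=c\kappa>1\quad\text{for all }u\in G_\sigma. \tag{2.5}
$$

(If $G_\sigma$ is empty, any vector of norm $\kappa$ will do.) Since $\Sigma$ is finite, the set

$$
K:=\{t\in T\mid a(t)^{\mathsf T}h_\sigma\le1\text{ for some }\sigma\in\Sigma\}
$$

is compact, and by (2.5) it contains no active index. Hence there is $\delta>0$ such that $a(t)^{\mathsf T}\bar x-b(t)\ge\delta$ for all $t\in K$.

*Step 2. Construction of a solution.* Let $M$ be an upper bound for all $\|a(t)\|_*$ and $\|p(s)\|_*$. Consider any $x$ and $y=(b',q')$ in the neighborhood of $(\bar x,(b,q))$ given by

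$$
\eta:=M\|x-\bar x\|+\|y-(b,q)\|\le\frac{\delta}{1+M\kappa},
$$

and put $r:=d(y,\mathbf F(x))$. The pair $\big(b+a(\cdot)^{\mathsf T}(x-\bar x),\ q+p(\cdot)^{\mathsf T}(x-\bar x)\big)$ belongs to $\mathbf F(x)$, so $r\le\eta$. Comparing $y$ pointwise with the elements of $\mathbf F(x)$, we also have

$$
a(t)^{\mathsf T}x-b'(t)\ge-r\quad(t\in T),\qquad |p(s)^{\mathsf T}x-q'(s)|\le r\quad(s\in S).
$$

By Step 1, the points $z_\sigma:=x+rh_\sigma$ therefore satisfy

$$
\begin{aligned}
a(t)^{\mathsf T}z_\sigma-b'(t)&\ge\delta-\eta-M\kappa r\ge0 &&\text{for }t\in K,\\
a(t)^{\mathsf T}z_\sigma-b'(t)&\ge-r+r=0 &&\text{for }t\in T\setminus K,\\
\sigma(s)\big(p(s)^{\mathsf T}z_\sigma-q'(s)\big)&\ge-r+r=0 &&\text{for }s\in S.
\end{aligned}
$$

By the last line and Lemma 2.1, some convex combination $z$ of the $z_\sigma$ solves the equations with right-hand side $q'$. Every $z_\sigma$ solves the inequalities with right-hand side $b'$ and lies within $\kappa r$ of $x$, so the same is true of $z$. Thus $z\in\mathbf F^{-1}(y)$ and $\|z-x\|\le\kappa\,d(y,\mathbf F(x))$. This gives (1.1), and (2.3) is proved.

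*The equality (2.4).* Let $\binom uv\in E(b,q)$. By (2.1), $\bar x$ solves the one-inequality system $u^{\mathsf T}x\ge v$, whose mapping (1.3) is $F_{\binom uv}+v$. Formula (2.3) for this system shows that $\operatorname{reg}F_{\binom uv}(\bar x\,|\,0)$ is $1/\|u\|_*$ if $u^{\mathsf T}\bar x=v$, and $0$ otherwise. The supremum in (2.4) is therefore $1/\rho$. □

The proof covers the values $\rho=0$ and $\rho=\infty$. In particular, $\mathbf F$ is metrically regular at $\bar x$ for $(b,q)$ if and only if $\rho>0$. The following example shows why the sign patterns must be kept apart.

**Example 2.3.** In the Euclidean plane take $\bar x=0$ and the system

$$
x_1+tx_2\ge-t^2,\quad t\in[-1,1],\qquad x_2=0.
$$

Only $t=0$ is active, so $G_{\pm1}=\{(1,0)^{\mathsf T},(0,\pm1)^{\mathsf T}\}$. Hence $\rho=1/\sqrt2$ and the modulus is $\sqrt2$. For $\kappa>\sqrt2$ one can use the directions $h_{\pm1}=\frac{\kappa}{\sqrt2}(1,\pm1)^{\mathsf T}$. If the equation is replaced by the two inequalities $\pm x_2\ge0$, both vectors $(0,\pm1)^{\mathsf T}$ enter the same convex hull and the modulus becomes infinite. □

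## 3 The radius theorem

Let $\operatorname{rad}\mathbf F(\bar x\,|\,(b,q))$ be the infimum of the operator norms of those linear mappings $l:\mathbb R^n\to Y$ for which $\mathbf F+l$ fails to be metrically regular at $\bar x$ for $(b,q)+l(\bar x)$. Every linear $l:\mathbb R^n\to Y$ has the form $l(x)=(g(\cdot)^{\mathsf T}x,\,k(\cdot)^{\mathsf T}x)$, with $g:T\to\mathbb R^n$ continuous and $k:S\to\mathbb R^n$. Its norm is the largest of the numbers $\|g(t)\|_*$ and $\|k(s)\|_*$.

**Theorem 3.1** (Cánovas-Dontchev-López-Parra)**.** *For the mapping (1.3) and every $(\bar x,(b,q))\in\operatorname{gph}\mathbf F$,*

$$
\operatorname{rad}\mathbf F(\bar x\,|\,(b,q))=\frac{1}{\operatorname{reg}\mathbf F(\bar x\,|\,(b,q))}.
$$

**Proof.** By (2.3), we must show that the radius equals $\rho$. The mapping $\mathbf F+l$ is again of the form (1.3), with coefficients $a+g$ and $p+k$. For the right-hand side $(b,q)+l(\bar x)$, its active set at $\bar x$ is still $T(\bar x)$. Denote the corresponding objects in (2.2) by $G_\sigma^l$ and $\rho^l$.

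Each point of $\operatorname{co}G^l_\sigma$ lies within dual distance $\|l\|$ of the point of $\operatorname{co}G_\sigma$ formed with the same weights. Hence $\rho^l\ge\rho-\|l\|$, and by Theorem 2.2 regularity is preserved whenever $\|l\|<\rho$. So the radius is at least $\rho$.

Conversely, given $u\in\operatorname{co}G_\sigma$, take $g(t):=-u$ and $k(s):=-\sigma(s)u$. Then $\|l\|=\|u\|_*$ and $G^l_\sigma=G_\sigma-u$. Thus $\rho^l=0$, and regularity is lost by Theorem 2.2. In view of (2.2), the radius is at most $\rho$. □
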